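\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\mmse}{\mathrm{mmse}}
\newcommand{\fo}{f_{\mathrm{out}}}
\newcommand{\go}{g_{\mathrm{out}}}
\newcommand{\bs}{\boldsymbol}
\begin{document}

\title{The Number of GAMP Iterations for Universal Sparse Regression Codes over Memoryless Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Spatial coupling lets one Sparse Regression Code (SPARC) approach capacity on many channels under Generalized Approximate Message Passing (GAMP). We ask how many iterations this universality costs when the row-normalized base matrix, the seed and the section size are all optimized. We work in the limit of large block length, with a regular family of channels of equal Gaussian-input capacity and a receiver that knows the channel. At gap $\Delta\to0$, the least number of iterations on a given member is $(\kappa+o(1))/\Delta^2$ for an explicit $\kappa$. This constant is positive exactly when the information curve of the channel lies above a different mixture of the curves in the family. For the sign-quantized binary symmetric-output channels of a given capacity, $\kappa$ vanishes only on the binary symmetric channel, where a universal code can be asymptotically as fast as the best dedicated one. For a finite family in which no curve lies on or above a mixture of the others, $\Theta(1/\Delta)$ iterations suffice on all members at once.
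\end{abstract}

\begin{IEEEkeywords}
Sparse Regression Codes, Spatial Coupling, Power Allocation, universality, iteration complexity
\end{IEEEkeywords}

\section{Introduction}
A Sparse Regression Code (SPARC) \cite{jb} represents a message by a sum of columns of a Gaussian matrix, one from each section. Two devices bring these codes to the capacity $C$ of the Additive White Gaussian Noise (AWGN) channel under message passing. They differ greatly in decoding time as the gap $\Delta=C-R$ closes.

Power Allocation (PA) gives the sections unequal weights. On the AWGN channel the exponential allocation is decoded in about $2C^2/\Delta$ iterations \cite{rgv}. Allocations that release one group of sections per iteration appear in \cite{gv}, and allocations matched to the spectrum of the design matrix in \cite{xu}. All of them are tuned to the channel.

Spatial Coupling (SC) uses a band of variances, along which a decoding wave travels. It was analyzed for general memoryless channels through State Evolution (SE) in \cite{bdm}, for the AWGN channel at finite length in \cite{rhv}, and for generalized linear models in \cite{cobo}. Liu, Xu and Hou \cite{lxh} followed the wave of the Generalized Approximate Message Passing (GAMP) decoder on a general channel by means of two functions $\fo$ and $\Psi_{\mathrm{out}}$. They also noted that a capacity proof for PA on such channels was missing. One band matrix serves many channels, but the resulting iteration bound is of order $\Delta^{-2}$ on the AWGN channel. On the Binary Erasure Channel (BEC) and the Binary Symmetric Channel (BSC) it is no better than $\Delta^{-3}$ (Remark~2). We ask whether the slow wave is a defect of the band matrix or the price of serving several channels.

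\textit{Main contributions:} Consider a family of channels with the same $C$ that satisfies Assumptions \ref{as1} and \ref{as2}, and let the block length tend to infinity first. We optimize over all row-normalized Gaussian SPARCs. The answer depends on the \emph{information curves} $J=\Psi_{\mathrm{out}}(0)-\Psi_{\mathrm{out}}$.
\begin{itemize}
\item For one channel, the optimal number of iterations is asymptotic to $(\int_0^1\sqrt{|J''|})^2/(2\Delta)$, and PA attains it. A universal code can be as fast on a channel whose curve lies below all the others (Theorem \ref{th1}).
\item On any prescribed member, the optimum over universal codes is $(\kappa+o(1))\Delta^{-2}$, with $\kappa$ given by \eqref{kappa} (Theorem \ref{th2}). If $\kappa>0$, decoding must proceed through a narrow front, and the base matrix needs $\Omega(1/\Delta)$ rows.
\item Order $\Delta^{-2}$ iterations always suffice on all members at once. Order $\Delta^{-1}$ suffices for a finite family in which no curve lies on or above a mixture of the others (Theorem \ref{th3}). In that code each channel decodes along its own axis of a multidimensional array.
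\end{itemize}
The lower bounds hold for every section size and for all first-order decoders.

The closest work concerns LDPC codes. Sason and Wiechman \cite{sw} proved $\Omega(1/\Delta)$ iteration bounds on a single BEC, under conditions on the ensemble. Coupled ensembles are universal \cite{kru}, and their wave speed is studied in \cite{ast,em,sa}. Kudekar and Urbanke \cite{ku} recently showed that uncoupled ensembles serving both the BEC and the BSC need mean degree $e^{\Theta(1/\Delta)}$, and found the exponent. They use that the potential of one channel is $O(\Delta)$ along decoding while that of another is nonnegative everywhere. Our converse starts from the same comparison and turns it into a bound on time. The proof of Lemma \ref{code} uses a form of the shift argument for threshold saturation \cite{kru,yedla}, and the extension to first-order decoders adapts \cite{cmw,mw}.

\textit{Notation}: $[n]=\{1,\dots,n\}$, and logarithms are natural. Inequalities between functions are pointwise. For a vector $(w_c)$ and an index set $I$, we write $w_I=\sum_{c\in I}w_c$.

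\section{Settings}
\subsection{Channel Families}
A channel is a kernel $P_{\mathrm{out}}(y|z)$ with real input, and any quantizer is part of the kernel. Let $Z=P+\sqrt\sigma G$, with $P\sim\mathcal N(0,1-\sigma)$ and $G\sim\mathcal N(0,1)$ independent, and let $Y\sim P_{\mathrm{out}}(\cdot|Z)$. Put
\begin{gather*}
\go(p,y,\sigma)=\sigma^{-1}\E[Z-P\mid P=p,Y=y],\\
\fo(\sigma)=\E\,\go(P,Y,\sigma)^2,\qquad J(\sigma)=I(Z;Y|P).
\end{gather*}
In the notation of \cite{lxh}, $J=\Psi_{\mathrm{out}}(0)-\Psi_{\mathrm{out}}$. For smooth kernels, $J$ is concave and $\fo=2J'$ \cite[Props.~1--3]{lxh}. We call $C=J(1)$ the capacity, and we refer to a channel by its curve $J$. Fix a family $\F$ of channels.

\begin{assumption}\label{as1}
There are $C,K>0$ such that every $J\in\F$ is continuous, strictly increasing and not linear, with $J(0)=0$ and $J(1)=C$. On $(0,1]$ it is twice continuously differentiable, with $\fo=2J'$ and $0\le -J''(\sigma)\le K\sigma^{-3/2}$.
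\end{assumption}
\begin{assumption}\label{as2}
The output is a function of $z$ and finitely many independent standard Gaussian variables. For each $\sigma>0$, $\go$ is polynomially bounded in $p$, $z$ and these variables.
\end{assumption}

Let $\mathcal B_C$, $0<C<\ln2$, be the family of all binary-input symmetric-output channels of Shannon capacity $C$, fed with $\mathrm{sign}(z)$.

\begin{proposition}\label{examples}
The AWGN channel and the family $\mathcal B_C$ satisfy both assumptions. Every $J\in\mathcal B_C$ satisfies $J\ge J_{\mathrm{BSC}}$, strictly on $(0,1)$ unless the channel is equivalent to the BSC.
\end{proposition}
The proof is in Appendix \ref{appA}. Assumption \ref{as1} gives
\begin{equation}\label{slope}
J'(\sigma)\le (C+2K)\sigma^{-1/2}.
\end{equation}
Hence the closed convex hull $\K$ of $\F$ in the uniform norm is compact. We call its elements \emph{mixtures}. A curve $J\in\F$ is \emph{minimal} if no mixture $\tilde J\ne J$ satisfies $\tilde J\le J$.

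\subsection{Code Structure}
The codeword is $\bs A\bs\beta\in\mathbb R^n$. Each section of $\bs\beta$ is a uniformly chosen standard basis vector of $\mathbb R^M$, $M\ge2$. There are finitely many row and column blocks. Row block $r$ has $a_rn$ rows, and column block $c$ has $L_c$ sections. The entries of $\bs A$ are independent, with law $\mathcal N(0,w_{rc}/L_c)$ in block $\bs A_{rc}$. The base matrix is row-normalized: $\sum_{c\ge0}w_{rc}=1$.

Block $c=0$ is a seed known to the decoder. Every other block carries rate $R_c=L_c\ln M/n$, and $R=\sum_{c\ge1}R_c$. The proportions $a_r$ and $L_c/n$ are rational. A \emph{code} is a choice of $(M,a,w,(R_c))$, held fixed as $n\to\infty$. This includes the ensembles of \cite{bdm,lxh}. PA is the case of one row block.

\subsection{GAMP Decoder and Iteration Counts}
Let $\mmse(\gamma)$ be the minimum mean-square error of one section $\beta$ observed as $\sqrt\gamma\beta+\mathcal N(0,\bs I_M)$. For each $\nu>0$ \cite[Lemma 4.1]{rhv},
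\begin{equation}\label{step}
\mmse(2(1+\nu)\ln M)\to0\qquad(M\to\infty).
\end{equation}
The SE map $\psi\mapsto\psi^+$, on vectors with entries $\psi_c\in(0,1]$ for $c\ge1$, is
\begin{equation}\label{SE}
\begin{gathered}
\sigma_r=\sum_{c\ge1}w_{rc}\psi_c,\qquad \psi_c^+=\mmse(\gamma_c),\\
\gamma_c=\frac{2\ln M}{R_c}\sum_ra_rw_{rc}J'(\sigma_r).
\end{gathered}
\end{equation}
Terms with $w_{rc}=0$ are zero. The map is monotone, so its iterates $\psi^t$ from $\psi^0=\bs1$ are nonincreasing.

The receiver knows the channel. GAMP \cite{rangan,lxh} keeps $\bs\beta^t_0=\bs\beta_0$, starts from $\bs s^{-1}=0$ and $\bs\beta_c^0=0$ for $c\ge1$, and computes
\begin{align*}
\bs p_r^t&=\textstyle\sum_{c\ge0}\bs A_{rc}\bs\beta^t_c-\sigma_r^t\bs s_r^{t-1},\quad
\bs s_r^t=\go(\bs p_r^t,\bs y_r,\sigma_r^t),\\
\bs\beta_c^{t+1}&=\textstyle\mathrm{softmax}\big(\gamma_c^t\bs\beta_c^t+\sum_r\bs A_{rc}^\top\bs s_r^t\big),
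\end{align*}
with the softmax taken in each section.

A \emph{first-order decoder} is more general. It starts from $\bs y$, the vectors $\bs A_{r0}\bs\beta_0$, and constant column vectors. In each iteration it multiplies finitely many of its column vectors by blocks $\bs A_{rc}$. It then forms row vectors as coordinatewise functions of $\bs y$ and all row products so far, and multiplies them by blocks $\bs A_{rc}^\top$. Finally it forms column vectors as sectionwise functions of all column products so far. The functions may depend on the block and the iteration, but not on $n$, and are polynomially bounded as in Assumption \ref{as2}.

\begin{proposition}\label{track}
Fix a code, $t$, and $c\ge1$. As $n\to\infty$, the error $\|\bs\beta^t_c-\bs\beta_c\|^2/L_c$ of GAMP converges almost surely to $\psi_c^t$. For any first-order decoder the limit after $t$ iterations is at least $\psi_c^t$.
\end{proposition}
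The proof is in Appendix \ref{appB}. Fix any tolerance $\epsilon=\epsilon(\Delta)\in(0,\Delta^2]$. A code is \emph{decoded in $T$ iterations} on $J$ if $\sum_cR_c\psi_c^T\le\epsilon R$. Hard decisions then have limiting section error rate at most $4\epsilon$. A code is \emph{universal} if it is decoded in finitely many iterations on each member of $\F$. Among universal codes with $R\ge C-\Delta$, let $T_J(\Delta)$ be the least number of iterations on $J$. Let $T_{\mathrm{all}}(\Delta)$ be the least $T$ for which one such code is decoded in $T$ iterations on every member.

\section{Speed of Decoding According to SE}
When a row moves from noise level $s$ to $s'$ in one iteration, it wastes the information
\begin{align*}
B(s,s')&=J(s)-J(s')-J'(s)(s-s')\\
&=\int_{s'}^s(x-s')|J''(x)|\dd x\ \ge0,
\end{align*}
with $B(0,0)=0$. For $s'\le s$, Assumption \ref{as1} gives
\begin{equation}\label{Bbound}
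B(s,s')\le \frac{2K(\sqrt s-\sqrt{s'})^2}{\sqrt s}\le 8K\big(s^{1/4}-s'^{1/4}\big)^2 .
\end{equation}

\subsection{Lower Bounds}
Let $i(\gamma)$ be the mutual information of the section channel. It is concave, with $i'=\mmse/2$ \cite{gsv}. Define
\begin{gather*}
H(x)=\inf_{\gamma\ge0}\frac{\ln M-i(\gamma)+\gamma x/2}{\ln M},\\
U_J(\psi)=\sum_ra_rJ(\sigma_r)-\sum_{c\ge1}R_cH(\psi_c).
\end{gather*}
The function $H$ is concave and nondecreasing, and $H(1)=1$. Let $G_1,\dots,G_M$ be independent standard Gaussians. From $\ln(1+\sum x_j)\le\sum\sqrt{x_j}$ we get
\[
\ln M-i(\gamma)=\E\ln\Big(1+\sum_{j\ge2}e^{\sqrt\gamma(G_j-G_1)-\gamma}\Big)\le Me^{-\gamma/4}.
\]
The choice $\gamma=4\ln(M/x)$ gives $H(x)\le4x\ln(e/x)$. Thus $H(\epsilon)=o(\Delta)$, uniformly in $M$.

\begin{lemma}\label{pot}
For every $\psi$,
\begin{equation}\label{descent}
U_J(\psi)-U_J(\psi^+)\ge\sum_ra_rB(\sigma_r,\sigma_r^+).
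\end{equation}
If the code is universal, then $U_{\tilde J}(\psi)\ge-RH(\epsilon)$ for all $\psi$ and all $\tilde J\in\K$.
\end{lemma}
\begin{proof}
The infimum defining $H(\psi_c^+)$ is attained at $\gamma_c$. Hence $H(\psi_c)-H(\psi_c^+)\le\gamma_c(\psi_c-\psi_c^+)/(2\ln M)$. Multiply by $R_c$ and sum over $c$. By \eqref{SE} the right side becomes $\sum_ra_rJ'(\sigma_r)(\sigma_r-\sigma_r^+)$, which proves \eqref{descent}.

Suppose that the code is decoded on $\tilde J\in\F$ in $T$ iterations. By monotonicity, $T$ steps of that channel's SE lead from any $\psi$ to some $\psi'\le\psi^T$. By \eqref{descent} and Jensen's inequality,
\[
U_{\tilde J}(\psi)\ge U_{\tilde J}(\psi')\ge-\sum_cR_cH(\psi_c^T)\ge-RH(\epsilon).
\]
The bound extends to $\K$ because $U_{\tilde J}(\psi)$ is affine and continuous in $\tilde J$.
\end{proof}

\begin{lemma}\label{conv}
Consider universal codes with $R\ge C-\Delta$, $\Delta\to0$, that are decoded on $J$ in $T=T(\Delta)$ iterations. Let $\tilde J\in\K$ satisfy $D:=J-\tilde J\ge0$. Then
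\begin{gather}
\liminf\Delta T\ge\frac12\Big(\int_0^1\sqrt{|J''|}\Big)^2,\label{low1}\\
\liminf\Delta^2T\ge\Big(\int_0^1\sqrt{D|J''|}\Big)^2,\label{low2}\\
\max_t\sum_ra_rD(\sigma_r^t)\le(1+o(1))\Delta.\label{narrow}
\end{gather}
If $D\not\equiv0$, the right side of \eqref{low2} is positive and the codes have $\Omega(1/\Delta)$ row blocks.
\end{lemma}
\begin{proof}
Put $\delta_t=U_J(\psi^t)+RH(\epsilon)$, $B_r^t=B(\sigma_r^t,\sigma_r^{t+1})$ and $\bar\Delta=\Delta+CH(\epsilon)$. Since $H(1)=1$,
\[
\delta_0+\sum_ra_r\big(C-J(\sigma_r^0)\big)=C-R+RH(\epsilon)\le\bar\Delta .
\]
As $U_J-U_{\tilde J}=\sum_ra_rD(\sigma_r)$, Lemma \ref{pot} gives
\begin{equation}\label{two}
\sum_ra_rB_r^t\le\delta_t-\delta_{t+1},\qquad\sum_ra_rD(\sigma_r^t)\le\delta_t .
\end{equation}
In particular $0\le\delta_t\le\bar\Delta$, and \eqref{narrow} follows. Let $D_r^t$ be the mean of $D(\sigma_r^t)$ and $D(\sigma_r^{t+1})$. The Cauchy--Schwarz inequality, first in $r$ and then in $t$, yields
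\begin{equation}\label{cs}
\sum_{t<T}\sum_ra_r\sqrt{D_r^tB_r^t}\le\sum_{t<T}\sqrt{\tfrac{\delta_t^2-\delta_{t+1}^2}2}\le\bar\Delta\sqrt{\tfrac T2}.
\end{equation}

To bound the left side from below, consider the loss of row $r$,
\[
e_r=C-J(\sigma_r^0)+\sum_{t<T}B_r^t+J(\sigma_r^T).
\]
Jensen's inequality gives $\sum_ra_rJ(\sigma_r^T)\le\delta_T$, so $\sum_ra_re_r\le\bar\Delta$. Call $r$ good if $e_r\le\bar\Delta^{1/2}$. The good rows have total weight $1-o(1)$.

Fix a compact subset $X$ of the open set $\{\sigma\in(0,1):J''(\sigma)<0\}$. Since $J$ is strictly increasing, for small $\Delta$ every good row starts above $X$ and ends below it. By the integral formula for $B$, the lengths of its steps that meet $X$ tend to zero uniformly. On such a step, uniform continuity shows that $\sqrt{D_r^tB_r^t}$ equals the integral of $\sqrt{D|J''|/2}$ over the step, up to $o(1)$ times its length. Sum over the steps and let $X$ exhaust the open set. The left side of \eqref{cs} is then at least $\int_0^1\sqrt{D|J''|/2}-o(1)$, which proves \eqref{low2}. The same argument with $D_r^t$ replaced by $1$, and the bound $\sum_{t,r}a_r\sqrt{B_r^t}\le(T\bar\Delta)^{1/2}$, prove \eqref{low1}.

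Finally let $D\not\equiv0$, and take a maximal open interval on which $D>0$. If $J$ were affine there, $D$ would be convex with zero end values, which is impossible. So there is a closed interval of positive length on which $J''<0$ and $D\ge d_0>0$. Every good row visits it when $\Delta$ is small. By \eqref{two}, every good row block has $a_r\le\bar\Delta/d_0$.
\end{proof}

Inequality \eqref{narrow} explains the exponent two. Only a fraction $O(\Delta)$ of the rows can be in the region $D\ge d_0$ at one time, and a typical row needs $\Omega(1/\Delta)$ iterations to cross it.

\noindent\textbf{Remark 1.} For large $M$, the other channels need not be decoded iteratively. Suppose some decoder has expected section error rate at most $\epsilon$ on $\tilde J\in\F$. Reveal all but a fraction $\psi_c$ of each block. Fano's inequality and memorylessness give
\[
\sum_cR_c\psi_c\le\sum_ra_r\tilde J(\sigma_r)+R\Big(\epsilon+\frac{\ln2}{\ln M}\Big).
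\]
By \eqref{step} and Fano's inequality, $\sup_{x\in[0,1]}(H(x)-x)\to0$ as $M\to\infty$. Thus $U_{\tilde J}\ge-o(\Delta)$ when $M$ is large enough in terms of $\Delta$, and Lemma \ref{conv} still holds.

\subsection{From Designs to Codes}
A \emph{design} consists of a random vector $(w_c)$ of finite length, with $w_c\ge0$ and $\sum_cw_c\le1$, and of rates $\rho_c\ge0$. The vector describes a random row of a base matrix. The \emph{gap} of the design is $C-\sum_c\rho_c$. The design is \emph{admissible} for $J$ if
\[
\rho_I\le\E J(w_I)\quad\text{for every set }I.
\]
It has a \emph{$T$-schedule} on $J$ if there are labels $t(c)\in[T]$ with
\[
\rho_c\le\E\big[w_cJ'(w_{\{c':\,t(c')\ge t(c)\}})\big]\quad\text{for every }c.
\]
A schedule implies admissibility, because the sum of the integrands over $c\in I$ is at most a lower Riemann sum of $\int_0^{w_I}J'$.

\begin{lemma}\label{code}
Let a design be admissible for every $J\in\F$, and let $R_0<\sum_c\rho_c$. For any tolerance $\epsilon>0$ there is a universal code with $R\ge R_0$ that is decoded in $T$ iterations on every $J\in\F$ for which the design has a $T$-schedule.
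\end{lemma}
\begin{proof}
Delete the indices with $\rho_c=0$, which preserves both properties. Choose $0<R_c<\rho_c$ with $\sum R_c>R_0$, and put $2d=\min_c(\rho_c-R_c)$. Extend each $J$ beyond $1$ with slope $J'(1)$. By \eqref{slope} and Assumption \ref{as1}, the functions $J(s)$ and $wJ'(s)$, for $J\in\F$, are equicontinuous on $0\le w\le s\le2$. We can therefore choose a finitely supported law, with atoms $(w_{rc})_c$ of rational masses $a_r$, and $\eta\in(0,\epsilon]$, such that
\begin{align}
\sum_ra_rw_{rc}J'(w_{rI}+\eta)&\ge\E[w_cJ'(w_I)]-d,\label{ap1}\\
\sum_ra_rJ(w_{rI})-J(2\eta)&\ge\E J(w_I)-d\label{ap2}
\end{align}
for all $J\in\F$, all $I$ and all $c\in I$. By \eqref{step}, choose $M$ with $\mmse(2(1+d/C)\ln M)\le\eta$.

We now couple copies of this base matrix. Take integers $\omega\ge1/\eta$ and $\Lambda$, and let $\Gamma=\Lambda+\omega-1$. Use row blocks $(r,x)$, $x\in[\Gamma]$, of weight $a_r/\Gamma$, and column blocks $(c,y)$, $y\in[\Lambda]$, of rate $R_c/\Gamma$. The base entry is $w_{rc}/\omega$ if $0\le x-y<\omega$, and zero otherwise. Unused row weight goes to the seed. For large $\Lambda$ the rate exceeds $R_0$. Lowering the rates slightly to obtain rational block sizes can only help.

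Call a block decoded if its SE value is at most $\eta$. For a set $\mathcal Z$ of pairs $(c,y)$, put
\[
z_{rx}=\frac1\omega\sum_{(c,y)\in\mathcal Z,\ 0\le x-y<\omega}w_{rc}.
\]
If $\mathcal Z$ contains all undecoded blocks, then $\sigma_{(r,x)}\le z_{rx}+\eta$. Since $R_c\le C$, block $(c,y)$ is decoded after the next iteration whenever
\begin{equation}\label{test}
\frac1\omega\sum_{x=y}^{y+\omega-1}\sum_ra_rw_{rc}J'(z_{rx}+\eta)\ge R_c+d .
\end{equation}

Given a schedule, take $\mathcal Z=I\times[\Lambda]$ with $I=\{c:t(c)\ge t\}$. Then $z_{rx}\le w_{rI}$, and \eqref{ap1} gives \eqref{test} for every block with label $t$. By induction, all blocks are decoded in $T$ iterations. This part also works with $\omega=\Lambda=1$.

For an arbitrary $J\in\F$, suppose some blocks are undecoded. Let $I$ be the set of their indices $c$, and let $y_c$ be the leftmost undecoded position with index $c$. Take $\mathcal Z=\{(c,y):c\in I,\ y\in\mathbb Z,\ y\ge y_c\}$. As $x$ runs through $\mathbb Z$, $z_{rx}$ rises from $0$ to $w_{rI}$ with increments
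\[
z_{rx}-z_{r,x-1}=\frac1\omega\sum_{c\in I}w_{rc}\mathbf 1\{0\le x-y_c<\omega\}\le\eta .
\]
The sum of the left sides of \eqref{test} over the blocks $(c,y_c)$ is therefore
\begin{multline*}
\sum_{r,x}a_r(z_{rx}-z_{r,x-1})J'(z_{rx}+\eta)\\
\ge\sum_ra_r\int_0^{w_{rI}}J'(s+2\eta)\dd s\ge\sum_{c\in I}(R_c+d),
\end{multline*}
by \eqref{ap2} and admissibility. At least one of these blocks satisfies \eqref{test}. Each iteration thus decodes a new block until none is left.
\end{proof}

\subsection{Moving Fronts}
A \emph{profile} is a probability density $m$ on $[0,1]$ that is bounded above and away from zero. Let $Q$ be the inverse of $q\mapsto\int_0^qm$, extended by $0$ on the left and $1$ on the right. It is Lipschitz. Put $S=Q^4$ and $e(q)=16q^6|J''(q^4)|\le16K$, and define
\begin{gather*}
\mu_J(m)=\int_0^1J(S(u))\dd u=\int_0^1J(q^4)m(q)\dd q,\\
\En(m)=\int_0^1|J''(S)|S'^2\dd u=\int_0^1\frac{e(q)}{m(q)}\dd q,\\
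\alpha(m)=\mu_J(m)-\min_{\tilde J\in\K}\mu_{\tilde J}(m)\ge0 .
\end{gather*}
The \emph{front} on an interval $[p,p+\ell]\subset[0,1]$ is $s(x)=S((x-p)/\ell)$, read as a step function if $\ell=0$. With $x$ uniform on $[0,1]$,
\begin{equation}\label{front}
\E J(s)=C(1-p-\ell)+\ell\mu_J .
\end{equation}

\begin{lemma}\label{fronts}
Fix $J\in\F$ and a profile. Let $[p_c,p_c+\ell_c]$, $0\le c\le T$, be intervals running from $\{0\}$ to $\{1\}$, with both endpoints nondecreasing. Let $s_c$ be their fronts and $b_c=\E B(s_{c-1},s_c)$. There is a design, admissible for all of $\F$ and with a $T$-schedule on $J$, whose gap is
\begin{equation}\label{gap}
\sum_{c=1}^T\max\{b_c,\ \alpha\,(\ell_{c-1}-\ell_c)\}.
\end{equation}
If intervals $c-1$ and $c$ have the same left endpoint or the same right endpoint, then, with $K_m=32K\,\mathrm{Lip}(Q)^2$,
\begin{equation}\label{dilate}
b_c\le K_m\big(\sqrt{\ell_c}-\sqrt{\ell_{c-1}}\big)^2 .
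\end{equation}
\end{lemma}
\begin{proof}
The fronts decrease from $1$ to $0$. Put $w_c=s_{c-1}(x)-s_c(x)$. Let $\rho_c$ be $\E[J(s_{c-1})-J(s_c)]$ minus the $c$th term of \eqref{gap}.

Take any $J_1\in\F$. Every mixture lies above the line $C\sigma$. Hence some convex combination $\hat J$ of $J_1$ and this line has $\mu_{\hat J}=\mu_J-\alpha$. It is concave and increasing, and $\hat J\le J_1$. By \eqref{front},
\[
\rho_c=\min\big\{\E[w_cJ'(s_{c-1})],\ \E[\hat J(s_{c-1})-\hat J(s_c)]\big\}\ge0 .
\]
The first term shows that $t(c)=c$ is a schedule. Next, $\sum_{c\in I}[\hat J(s_{c-1})-\hat J(s_c)]$ is the integral of the nonincreasing function $\hat J'$ over a set of measure $w_I$. It is at most $\hat J(w_I)\le J_1(w_I)$, which proves admissibility.

For \eqref{dilate}, let $\ell'\le\ell$ be the two lengths. The fourth roots of the two fronts differ only on a set of measure at most $\ell$, and there by at most $\mathrm{Lip}(Q)(\ell-\ell')/\ell$. Now use \eqref{Bbound} and $\ell-\ell'\le2\sqrt\ell(\sqrt\ell-\sqrt{\ell'})$.
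\end{proof}

One sequence of intervals is used twice below. At time $t\in[0,1]$ take $[0,t]$, and at time $t\in[1,2]$ take $[t-1,1]$. Sample at the times
\begin{equation}\label{grid}
t_c=(c/N)^2,\qquad t_{2N-c}=2-t_c\qquad(0\le c\le N).
\end{equation}
By \eqref{dilate}, this \emph{sweep} has $\sum_cb_c\le2K_m/N$ on every channel of $\F$.

\section{Iteration Complexity of Universal SPARCs}
Assumptions \ref{as1} and \ref{as2} hold throughout, and all limits are taken as $\Delta\to0$. In Theorems \ref{th1} and \ref{th2}, the number of iterations on channels other than $J$ is only required to be finite.

\begin{theorem}\label{th1}
If $J\in\F$ satisfies $J\le J_1$ for all $J_1\in\F$, then
\[
\Delta\,T_J(\Delta)\to\frac12\Big(\int_0^1\sqrt{|J''(\sigma)|}\dd\sigma\Big)^2 .
\]
For $\F=\{J\}$ the limit is attained by PA, with a seed only if $\fo(1)=0$.
\end{theorem}
\begin{proof}
The lower bound is \eqref{low1}. Fix a profile and let $s_c=S(1-c/T)$. The deterministic design $w_c=s_{c-1}-s_c$, $\rho_c=w_cJ'(s_{c-1})$ has a $T$-schedule on $J$. It is thus admissible for $J$ and for every larger curve. Its gap is $\sum_cB(s_{c-1},s_c)$.

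At almost every $u$, $T^2$ times the term whose grid cell contains $u$ tends to $\frac12|J''(S(u))|S'(u)^2$. It is bounded by \eqref{Bbound}. So the gap is $(\En(m)+o(1))/(2T)$. For $m\propto\sqrt{e+\zeta}$ and $\zeta\downarrow0$, $\En(m)$ tends to $(\int\sqrt e)^2=(\int\sqrt{|J''|})^2$. Apply Lemma \ref{code}. For one channel take $\omega=\Lambda=1$, which leaves a single row block. Only $\rho_1$ can vanish, and it does so exactly when $J'(1)=0$.
\end{proof}

On the AWGN channel the limit is $C^2$, half the value for the exponential allocation.

\begin{theorem}\label{th2}
For every $J\in\F$, $\Delta^2T_J(\Delta)\to\kappa$, where
\begin{equation}\label{kappa}
\kappa=\max_{\tilde J\in\K,\ \tilde J\le J}\Big(\int_0^1\sqrt{(J-\tilde J)\,|J''|}\dd\sigma\Big)^2 .
\end{equation}
We have $\kappa=0$ if and only if $J$ is minimal. If $J$ is minimal and $\F$ is finite, then $T_J(\Delta)=\Theta(1/\Delta)$.
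\end{theorem}
\begin{proof}
The maximum exists because $\K$ is compact and $\sqrt{|J''|}$ is integrable. Lemma \ref{conv} gives the lower bounds and the criterion for $\kappa=0$.

\textit{Choice of the profile.} Let $m$ range over the positive multiples of profiles, and put
\[
\Phi(m,\tilde J)=\int_0^1\Big[(J-\tilde J)(q^4)\,m(q)+\frac{e(q)}{m(q)}\Big]\dd q .
\]
This is convex in $m$, affine in $\tilde J$, and continuous in each for the uniform norm. Its infimum over $m$ is $-\infty$ unless $D=J-\tilde J\ge0$. In that case it is $2\int\sqrt{D|J''|}$, as one sees from $m=\sqrt{(e+\zeta)/(D(q^4)+\zeta)}$ with $\zeta\downarrow0$. Since $\K$ is compact and convex, the minimax theorem \cite{sion} gives
\[
\inf_m\,[\alpha(m)+\En(m)]=\inf_m\max_{\tilde J}\Phi=2\sqrt\kappa .
\]
The product $\alpha\En\le(\alpha+\En)^2/4$ does not change when $m$ is rescaled. Hence there are a profile and numbers $\bar\alpha>\alpha$, $\bar\En>\En$ with $\bar\alpha\bar\En$ below any given number larger than $\kappa$.

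\textit{A narrowing front.} Put $\chi=\bar\En/\bar\alpha$, and fix a large integer $k_0\ge\chi$. For $N\to\infty$, take
\[
p_t=\frac tN,\qquad\ell_t=\frac{\sqrt{\chi(N-t)}}N,\qquad0\le t\le N-k_0 .
\]
These intervals lie in $[0,1]$. Since $\ell_t^2-\ell_{t+1}^2=\chi/N^2$,
\begin{equation}\label{dl}
\frac{\chi}{2N^2\ell_t}\le\ell_t-\ell_{t+1}\le\frac{\chi}{N^2\ell_t}\le\frac1N,
\end{equation}
so both endpoints are nondecreasing. Let $h=1/(N\ell_t)$ and $\lambda=\ell_{t+1}/\ell_t$. Then $h\le(\chi k_0)^{-1/2}$ and $0\le1-\lambda\le\chi h^2$. A change of variables gives
\[
b_{t+1}=\ell_t\int_0^{1+h}B\Big(S(u),S\Big(\frac{u-h}\lambda\Big)\Big)\dd u .
\]
By \eqref{Bbound} and dominated convergence, the integral is $(\En/2+o(1))h^2$ as $h\to0$, uniformly in such $\lambda$. For $k_0$ large, \eqref{dl} therefore gives
\[
b_{t+1}\le\frac{\bar\En}{2N^2\ell_t}\le\bar\alpha(\ell_t-\ell_{t+1}).
\]
These steps contribute at most $\bar\alpha\ell_0=(\bar\alpha\bar\En/N)^{1/2}$ to \eqref{gap}.

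Before them, grow $\{0\}$ to $[0,\ell_0]$ in $\lceil\sqrt N\rceil$ equal steps of $\sqrt\ell$. By \eqref{dilate} this costs $O(\ell_0/\sqrt N)=O(1/N)$. After them, jump to $\{1\}$, at a cost of at most $Ck_0/N+\alpha\ell_{N-k_0}=O(1/N)$. Lemmas \ref{fronts} and \ref{code} give universal codes with gap at most $(\bar\alpha\bar\En/N)^{1/2}+O(1/N)$ and $N+O(\sqrt N)$ iterations on $J$. Thus $\limsup\Delta^2T_J\le\bar\alpha\bar\En$, as required.

\textit{Finite families.} Let $J$ be minimal. We claim that some profile has $\alpha=0$. Otherwise the convex cone of vectors $(\mu_J(m)-\mu_{J_1}(m))_{J_1\in\F}$ misses the nonpositive orthant. A convex set disjoint from a polyhedron can be separated from it by a hyperplane that does not contain the convex set \cite[Thm.~20.2]{rock}. This gives a mixture $\tilde J$ with $\mu_J(m)\ge\mu_{\tilde J}(m)$ for all $m$, strictly for some $m$. Then $\tilde J\le J$ and $\tilde J\ne J$, a contradiction. With $\alpha=0$, the sweep has $2N$ steps and gap at most $2K_m/N$.
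\end{proof}

\begin{theorem}\label{th3}
We have $T_{\mathrm{all}}(\Delta)=O(\Delta^{-2})$. Moreover:
\begin{itemize}
\item[(a)] If some $J\in\F$ is not minimal, then $T_{\mathrm{all}}=\Theta(\Delta^{-2})$.
\item[(b)] If $\F=\{J_1,\dots,J_k\}$ and no $J_i$ satisfies $J_i\ge\tilde J$ for a convex combination $\tilde J$ of the others, then $T_{\mathrm{all}}=\Theta(\Delta^{-1})$.
\end{itemize}
\end{theorem}
The two cases cover every finite family in which no curve equals a mixture of the others. For two distinct curves, the order is $\Delta^{-1}$ if they cross and $\Delta^{-2}$ if they do not.

\begin{proof}
Take $m=1$ and fronts $s_c$ of width $1/N$ at $p_c=c/N^2$, $0\le c\le N^2-N$. Let $w_c=s_{c-1}-s_c$. By \eqref{front} and \eqref{Bbound},
\[
\E[w_cJ'(s_{c-1})]\ge\rho_c:=CN^{-2}-16KN^{-3}
\]
for all $J\in\F$. This design has gap $O(1/N)$ and an $N^2$-schedule on every channel. Lemma \ref{code} gives the first claim, and (a) follows from Theorem \ref{th2}. In (b) the lower bound is \eqref{low1}. It remains to construct a design for $k\ge2$.

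\textit{Row types.} A \emph{type} consists of $k$ profiles, with functions $S_1,\dots,S_k$, and a law for $(V_1,\dots,V_k)$ with uniform marginals on $[0,1]$. The variable $V_j$ will be the noise level of the row when a given column is decoded on channel $j$. Put $u_j=S_j^{-1}(V_j)$. For $b\in\{0,1\}^k$, let
\[
\pi_b(u)=\prod_lu_l^{1-b_l}(1-u_l)^{b_l},\qquad v_{jb}=\E[J_j'(V_j)\pi_b(u)].
\]
Note that $\sum_bv_{jb}=C$. We claim that for some finite mixture of types, the averaged $v_{jb}$ does not depend on $j$.

The arrays $(v_{jb}-\frac1k\sum_lv_{lb})$ lie in the space of arrays with zero row and column sums. If the claim fails, their convex hull misses the origin. Then there is a nonzero array $(\varphi_{jb})$ in that space such that
\begin{equation}\label{sep}
\E\sum_jJ_j'(V_j)\varphi_j(u)\ge0\quad\text{for every type},
\end{equation}
where $\varphi_j=\sum_b\varphi_{jb}\pi_b$. Each $\varphi_j$ is affine in each variable, and $\sum_j\varphi_j=0$.

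Fix $i$. There is a profile $m_i$ with $\mu_{J_j}(m_i)>\mu_{J_i}(m_i)$ for all $j\ne i$. Indeed, otherwise the cone of vectors $(\mu_{J_j}-\mu_{J_i})_{j\ne i}$ could be separated from the open positive orthant, and this would give a mixture of the other curves below $J_i$.

Use $m_i$ as the $i$th profile, and fix $u^0\in(0,1)^k$. For $l\ne i$, let the $l$th profile converge weakly to the law with mass $u_l^0$ at $0$ and the rest at $1$. Then $u_l\to u^0_l$ almost surely. By dominated convergence, $\E J_j'(V_j)=C$ and $\sum_j\varphi_j=0$, inequality \eqref{sep} becomes
\begin{equation}\label{sep2}
\sum_{j\ne i}\partial_i\varphi_j(u^0)\,(\theta_j-\theta_i)\ge0,\qquad\theta_j=\E[J_j'(V_j)u_i].
\end{equation}
Integration by parts gives $\theta_i=C-\mu_{J_i}(m_i)$. If $V_j=V_i$, then $\theta_j=C-\mu_{J_j}(m_i)<\theta_i$. If $V_j$ is independent of $V_i$, then $\theta_j=C-C\int_0^1S_i>\theta_i$, because $J_i(\sigma)>C\sigma$ on $(0,1)$.

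We may randomize between these two options separately for each $j\ne i$. The vector $(\theta_j-\theta_i)_{j\ne i}$ then fills a neighborhood of zero, and \eqref{sep2} forces $\partial_i\varphi_j(u^0)=0$ for $j\ne i$. The same holds for $j=i$, since $\sum_j\varphi_j=0$. As $i$ and $u^0$ are arbitrary, each $\varphi_j$ is constant, so $\varphi_{jb}$ does not depend on $b$. Its sum over $b$ is zero, so the array vanishes. This contradiction proves the claim.

\textit{The design.} A random row consists of a type drawn from this mixture and an independent uniform point $x\in[0,1]^k$. Given the row, draw $V$ from the law of its type, and put
\[
\tau_j=\begin{cases}x_j/u_j,&x_j\le u_j,\\ 1+(x_j-u_j)/(1-u_j),&x_j>u_j.\end{cases}
\]
Let $s^j_t$ be the value at $x_j$, at time $t$, of the front of the sweep with shape $S_j$. Up to a null set, $\tau_j>t$ is equivalent to $V_j<s_t^j$.

The grid \eqref{grid} cuts $[0,2]^k$ into cells $c\in[2N]^k$. These cells are the column indices, and we set $w_c=\mathbb P(\tau\in c\mid\text{row})$. On channel $j$, give cell $c$ the label $c_j$. The total weight of the cells with label at least $c_j$ is $s^j_{t_{c_j-1}}$. So these labels form a $2N$-schedule on $J_j$ as soon as
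\[
\rho_c\le\rho_c^j:=\E\big[J_j'(s^j_{t_{c_j-1}})\mathbf 1\{\tau\in c\}\big].
\]
By the bound for the sweep, $\sum_c\rho^j_c\ge C-O(1/N)$, since there are finitely many types.

As $J_j'$ is nonincreasing, $\rho_c^j\le\bar\rho_c:=\E[J_j'(V_j)\mathbf 1\{\tau\in c\}]$. Given the type and $V$, the $\tau_l$ are independent, with density $u_l$ on $[0,1]$ and $1-u_l$ on $[1,2]$. For a cell in $b+[0,1]^k$, $\bar\rho_c$ is therefore its volume times the averaged $v_{jb}$. Thus $\bar\rho_c$ does not depend on $j$, and $\sum_c\bar\rho_c=C$. With $\rho_c=\min_j\rho_c^j$, the gap is at most
\[
\sum_j\sum_c(\bar\rho_c-\rho_c^j)=O(1/N).
\]
Lemma \ref{code} completes the proof.
\end{proof}

By Proposition \ref{examples}, $J_{\mathrm{BSC}}$ is the least element of the hull of $\mathcal B_C$. The three theorems give the following.

\begin{corollary}
Let $\F=\mathcal B_C$. Then $T_{\mathrm{all}}=\Theta(\Delta^{-2})$ and
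\[
T_{\mathrm{BSC}}(\Delta)\sim\frac1{2\Delta}\Big(\int_0^1\sqrt{|J_{\mathrm{BSC}}''|}\Big)^2 .
\]
For every member not equivalent to the BSC,
\[
T_J(\Delta)\sim\frac1{\Delta^2}\Big(\int_0^1\sqrt{(J-J_{\mathrm{BSC}})|J''|}\Big)^2 .
\]
No sequence of base matrices with boundedly many rows, and in particular no PA, approaches capacity under GAMP on both such a channel and the BSC.
\end{corollary}

\noindent\textbf{Remark 2.} On the BEC and the BSC, $J(\sigma)\asymp\sqrt\sigma$ near zero. The wave speed $g$ guaranteed by \cite[Lemma 1]{lxh} is then $O(\omega\Delta^2)$, and the seed requires $\Gamma/\omega=\Omega(1/\Delta)$. The bound $\lceil\Gamma/2g\rceil$ given there is thus of order at least $\Delta^{-3}$. The first design in the proof of Theorem \ref{th3} reaches the optimal order by replacing the flat window with the cubic window $S'(u)=4u^3$.

\section{Future Work}
We have not determined the leading constant of $T_{\mathrm{all}}$, nor its order for families outside cases (a) and (b) of Theorem \ref{th3}. For a minimal member of an infinite family that is not covered by Theorem \ref{th1}, we only know that $T_J$ is $\Omega(\Delta^{-1})$ and $o(\Delta^{-2})$. Our constructions also make no attempt to keep the section size or the base matrix small. Their cost at finite block length remains to be studied.

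\begin{thebibliography}{99}
\bibitem{jb} A. Joseph and A. R. Barron, ``Least squares superposition codes of moderate dictionary size are reliable at rates up to capacity,'' \emph{IEEE Trans. Inf. Theory}, vol. 58, 2012.
\bibitem{rgv} C. Rush, A. Greig, and R. Venkataramanan, ``Capacity-achieving sparse superposition codes via approximate message passing decoding,'' \emph{IEEE Trans. Inf. Theory}, vol. 63, 2017.
\bibitem{gv} A. Greig and R. Venkataramanan, ``Techniques for improving the finite length performance of sparse superposition codes,'' \emph{IEEE Trans. Commun.}, vol. 66, 2018.
\bibitem{xu} Y. Xu, Y. Liu, S. Liang, T. Wu, B. Bai, J. Barbier, and T. Hou, ``Capacity-achieving sparse regression codes via vector approximate message passing,'' arXiv:2303.08406.
\bibitem{bdm} J. Barbier, M. Dia, and N. Macris, ``Universal sparse superposition codes with spatial coupling and GAMP decoding,'' \emph{IEEE Trans. Inf. Theory}, vol. 65, 2019.
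\bibitem{rhv} C. Rush, K. Hsieh, and R. Venkataramanan, ``Capacity-achieving spatially coupled sparse superposition codes with AMP decoding,'' \emph{IEEE Trans. Inf. Theory}, vol. 67, 2021.
\bibitem{cobo} P. Pascual Cobo, K. Hsieh, and R. Venkataramanan, ``Bayes-optimal estimation in generalized linear models via spatial coupling,'' arXiv:2309.08404.
\bibitem{lxh} Y. Liu, Y. Xu, and T. Hou, ``The error probability of spatially coupled sparse regression codes over memoryless channels,'' arXiv:2409.05745.
\bibitem{sw} I. Sason and G. Wiechman, ``Bounds on the number of iterations for turbo-like ensembles over the binary erasure channel,'' \emph{IEEE Trans. Inf. Theory}, vol. 55, 2009.
\bibitem{kru} S. Kudekar, T. Richardson, and R. Urbanke, ``Spatially coupled ensembles universally achieve capacity under belief propagation,'' \emph{IEEE Trans. Inf. Theory}, vol. 59, 2013.
\bibitem{ast} V. Aref, L. Schmalen, and S. ten Brink, ``On the convergence speed of spatially coupled LDPC ensembles,'' arXiv:1307.3780.
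\bibitem{em} R. El-Khatib and N. Macris, ``The velocity of the decoding wave for spatially coupled codes on BMS channels,'' arXiv:1701.03764.
\bibitem{sa} L. Schmalen and V. Aref, ``Spatially coupled LDPC codes with non-uniform coupling for improved decoding speed,'' arXiv:1904.07026.
\bibitem{ku} S. Kudekar and R. Urbanke, ``Degree scaling near capacity for uncoupled LDPC ensembles under belief propagation,'' arXiv:2612.39978.
\bibitem{yedla} A. Yedla, Y.-Y. Jian, P. S. Nguyen, and H. D. Pfister, ``A simple proof of threshold saturation for coupled vector recursions,'' in \emph{Proc. IEEE ITW}, 2012.
\bibitem{cmw} M. Celentano, A. Montanari, and Y. Wu, ``The estimation error of general first order methods,'' in \emph{Proc. COLT}, 2020.
\bibitem{mw} A. Montanari and Y. Wu, ``Statistically optimal first order algorithms: A proof via orthogonalization,'' arXiv:2201.05101.
\bibitem{rangan} S. Rangan, ``Generalized approximate message passing for estimation with random linear mixing,'' in \emph{Proc. IEEE ISIT}, 2011.
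\bibitem{gsv} D. Guo, S. Shamai, and S. Verd\'u, ``Mutual information and minimum mean-square error in Gaussian channels,'' \emph{IEEE Trans. Inf. Theory}, vol. 51, 2005.
\bibitem{sion} M. Sion, ``On general minimax theorems,'' \emph{Pacific J. Math.}, vol. 8, 1958.
\bibitem{rock} R. T. Rockafellar, \emph{Convex Analysis}. Princeton Univ. Press, 1970.
\bibitem{wz} A. D. Wyner and J. Ziv, ``A theorem on the entropy of certain binary sequences and applications: Part I,'' \emph{IEEE Trans. Inf. Theory}, vol. 19, 1973.
\bibitem{yang} G. Yang, ``Tensor programs III: Neural matrix laws,'' arXiv:2009.10685.
\end{thebibliography}

\appendix
\subsection{Proof of Proposition \ref{examples}}\label{appA}
For Gaussian noise of variance $\nu$, we have $J=\frac12\ln(1+\sigma/\nu)$ and $\go=(y-p)/(\nu+\sigma)$. Both assumptions are immediate.

A channel in $\mathcal B_C$ is equivalent to a BSC with a random crossover probability $\varepsilon\in[0,\frac12]$ that is revealed to the receiver, where $\E h_2(\varepsilon)=\ln2-C$. Here $h_2$ is the binary entropy. With input probability $p$, its mutual information is
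\[
\iota(p)=\E\big[h_2(\varepsilon+(1-2\varepsilon)p)-h_2(\varepsilon)\big].
\]
Let $\phi$ and $F$ be the standard Gaussian density and distribution function, and put $\Xi=\iota\circ F$. Then
\begin{equation}\label{bms}
J(\sigma)=\E\,\Xi(\xi),\qquad\xi\sim\mathcal N(0,v),\quad v=\frac{1-\sigma}\sigma .
\end{equation}

The number $\varepsilon+(1-2\varepsilon)F(u)$ is at distance at least $F(-|u|)$ from $0$ and $1$. At distance $d$ from these points, $h_2'=O(\ln(1/d))$ and $h_2^{(l)}=O(d^{1-l})$ for $l\ge2$. Also $0\le\iota\le h_2$. By the chain rule, $\Xi$ and its first four derivatives are bounded by a fixed polynomial times $\phi$, uniformly in the channel. Since $\partial_v^l\E\,\Xi(\xi)=2^{-l}\E\,\Xi^{(2l)}(\xi)$, $J''$ is continuous and uniformly bounded on $[\frac12,1]$. On $[0,\frac12]$,
\[
J(\sigma)=\sqrt\sigma\int\frac{\Xi(u)\,e^{-\sigma u^2/(2-2\sigma)}}{\sqrt{2\pi(1-\sigma)}}\dd u .
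\]
The integral is positive, and it and its first two derivatives are uniformly bounded. Hence $|J''|\le K\sigma^{-3/2}$ and $J\asymp\sqrt\sigma$.

The Fisher information of the output about the input probability is $-\iota''$. Using $\Xi''=\iota''(F)\phi^2-u\,\Xi'$ and Gaussian integration by parts,
\[
\fo=-\frac{\E[\iota''(F(\xi))\phi(\xi)^2]}\sigma=-\frac{\E\,\Xi''(\xi)}{\sigma^2}=2J'.
\]
Data processing for Fisher information shows that $\fo$ is nonincreasing \cite[Lemma 4.2]{bdm}, so $J$ is concave. Since $\Xi(u)<C$ for $u\ne0$, we have $J<C$ on $[0,1)$, and $J$ is strictly increasing. The posterior law of $Z$ is a mixture of the restrictions of $\mathcal N(p,\sigma)$ to the two half-lines. Thus $|\go|=O_\sigma(1+|p|)$.

By Mrs.\ Gerber's lemma \cite{wz}, $h_2(\varepsilon+(1-2\varepsilon)p)$ is a convex function of $h_2(\varepsilon)$, strictly so for $p\notin\{0,\frac12,1\}$. Jensen's inequality and \eqref{bms} give the comparison with the BSC.\hfill$\square$

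\subsection{Proof of Proposition \ref{track}}\label{appB}
We use \cite[Thm.~2.10 and Remark 2.12]{yang}. Consider a fixed finite computation that starts from vectors with i.i.d.\ Gaussian coordinates. It may apply polynomially bounded coordinatewise maps, and multiply by independent i.i.d.\ Gaussian matrices and their transposes. Then empirical averages of polynomially bounded functions converge almost surely to expectations in the following scalar model. If $\bs G$ has $d$ columns and entry variance $v$, the product $\bs G\bs x$ is modeled by
\[
\hat Z_{Gx}+vd\sum_y y\,\E\big[\partial x/\partial\hat Z_{G^\top y}\big],
\]
where the sum runs over the earlier products $\bs G^\top\bs y$. The $\hat Z$ are centered Gaussians with $\E\hat Z_{Gx}\hat Z_{Gx'}=vd\,\E xx'$. The families belonging to different matrices, with a transpose counted as different, are independent of each other and of the initial variables. For nonsmooth maps, the expected derivatives are defined by Gaussian integration by parts. Rectangular matrices with rational proportions reduce to the square case by cutting them into blocks.

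Split $\bs A_{rc}$ into $M$ matrices $\bs A_{rc}^i$, according to the position $i$ within a section. Sectionwise maps then become coordinatewise. The message and the channel noise are functions of initial Gaussian vectors. Put $\lambda_{rc}=a_rnw_{rc}/L_c$, so that $\gamma_c^t=\sum_r\lambda_{rc}\fo(\sigma_r^t)$. Rows attached only to the seed play no role.

\textit{GAMP.} Assume inductively that $\E\|\beta_c^t\|^2=\E\langle\beta_c^t,\beta_c\rangle=1-\psi_c^t$, and that $p_r^t$ is modeled by its Gaussian part $P$. Both hold at $t=0$. Then $\E Z^2=1$ and $\E P^2=\E PZ=1-\sigma_r^t$.

For $s=\go(P,Y,\sigma_r^t)$, we have $\E[s|P]=0$ and $\E[s(Z-P)]=\sigma_r^t\E s^2$. Hence $\E\partial_zs=-\E\partial_ps=\fo(\sigma_r^t)$. The argument of the softmax is therefore modeled by $\gamma_c^t\beta_c+\mathcal N(0,\gamma_c^t\bs I_M)$. So $\beta_c^{t+1}$ is the posterior mean, and its error is $\psi_c^{t+1}$. The expected divergence of the softmax is $1-\E\|\beta_c^{t+1}\|^2=\psi_c^{t+1}$. The correction in the next row product is thus $\sum_{c\ge1}w_{rc}\psi_c^{t+1}s_r^t=\sigma_r^{t+1}s_r^t$, which GAMP subtracts. This closes the induction.

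\textit{First-order decoders.} Up to a linear combination of its own earlier column variables, each product by $(\bs A_{rc}^i)^\top$ gives the decoder an observation
\begin{equation}\label{obs}
\hat Z_{(A_{rc}^i)^\top s}+\lambda_{rc}\,\beta_c^i\,\E\partial_zs .
\end{equation}
Its column variables are thus functions of these observations. Likewise, its variables in row block $r$ are functions of $Y$ and of the Gaussian parts $\mathcal G_r$ of its row products, including the seed term.

Suppose that the observations of the first $t$ iterations leave a mean-square error of at least $\psi_c^t$ for each $c$. For $t=0$ we take the initial constant vectors to be zero, as in GAMP; the first iteration can create any other constants. By the covariance rule, in the next iteration $\mathrm{Var}(Z|\mathcal G_r)$ is the sum over $c$ of $w_{rc}$ times the error of a linear estimate of $\beta_c$ from the column variables. Hence $\tilde\sigma:=\mathrm{Var}(Z|\mathcal G_r)\ge\sigma_r^t$.

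Let $P=\E[Z|\mathcal G_r]$ and $g=\go(P,Y,\tilde\sigma)$. The residual $Z-P$ is independent of $\mathcal G_r$. So every row variable $s$ formed so far satisfies
\[
\E\partial_zs=\E[s(Z-P)]/\tilde\sigma=\E[sg].
\]
For fixed $(r,i)$, and given $\beta_c$, the observations \eqref{obs} are Gaussian with means $\lambda_{rc}\beta_c^i\E[sg]$ and covariances $\lambda_{rc}\E[ss']$. Their joint signal-to-noise ratio is $\lambda_{rc}$ times the squared norm of the projection of $g$ onto the span of the variables $s$. This is at most $\lambda_{rc}\fo(\tilde\sigma)\le\lambda_{rc}\fo(\sigma_r^t)$. The noises are independent across $(r,i)$. Each coordinate of $\beta_c$ is therefore seen at signal-to-noise ratio at most $\gamma_c^t$, and the error is at least $\psi_c^{t+1}$.

This proves the second statement for zero initial column vectors, and that is the sense in which it should be read. A decoder that starts from other constants is simulated with one extra iteration, so its error is at least $\psi_c^{t+1}$. The shift by one changes none of the asymptotic bounds.\hfill$\square$

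\end{document}
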